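# Misspecified least squares variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares variational inference (LSVI) recovers a target that belongs to the variational family in a single regression. We study targets whose log-density is only within $\varepsilon$ of the family, with no convexity assumption. Exact LSVI may then stop at an approximation whose error grows with the dimension, even for tree-structured families. We introduce a variant that converges globally. For every exponential family with $m$ bounded statistics, its number of log-density evaluations is optimal up to a factor $O(m\log^2m)$ and a constant factor in $\varepsilon$.

For pairwise models on $d$ binary variables, the cost is governed by the treewidth $w$. We show that $2^w\,\mathrm{poly}(d)$ evaluations suffice, that the base $2$ is optimal, and that every graph of large treewidth requires $\exp(w^c)$ evaluations, even with unlimited computation. The upper bound extends to sub-Gaussian residuals. As a consequence, any black-box density within a constant factor of an unknown tree-structured Ising model can be approximated, sampled and integrated in polynomial time.

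## 1 Introduction

Variational inference (VI) replaces a target $\pi\propto e^f$ by a member $q$ of a tractable family $\mathcal Q$ for which

$$\mathrm{KL}(q\mid\pi)=\int q\log(q/\pi) \tag{1}$$

is small. On a discrete space, $f$ can be evaluated but not differentiated. The natural measure of cost is then the number of evaluations.

For exponential families, Salimans and Knowles [2] identified the stationary points of (1) with self-consistent linear regressions. Le Fay, Chopin and Barthelmé [1] built LSVI on this identity, and suggested tree-structured families for discrete problems. Their convergence theorem assumes a relatively smooth and strongly convex objective. As they point out, this holds when $\mathcal Q$ contains the target but is seldom verified otherwise. Related guarantees for stochastic natural-gradient VI also rely on conjugacy or other structural conditions [3, 4].

This leaves a basic question: *if the family contains a good approximation of the target, how many evaluations does it take to find one?*

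The closest earlier results concern misspecified linear bandits [5, 6]. If $f$ is within $\varepsilon$ of an $m$-dimensional space, regression on an optimal design estimates it uniformly to within $O(\varepsilon\sqrt m)$. This gives a small KL error only for $\varepsilon=O(m^{-1/2})$. The loss is essentially unavoidable for uniform estimation with polynomially many evaluations, even for affine functions on the hypercube [7]. A method that tolerates constant $\varepsilon$ must therefore approximate $\pi$ without learning $f$ uniformly.

For graphical models, large treewidth is known to obstruct inference under complexity-theoretic hypotheses [8]. That result says nothing about evaluations, since $m$ of them identify a well-specified model on any graph.

### 1.1 Outline and contributions

Section 2 shows that exact LSVI can fail under vanishing misspecification. Section 3 introduces LSVI with memory and characterises the cost of gradient-free VI for each family. For the worst family, the cost is polynomial exactly when $\varepsilon=O(\log m/\sqrt m)$.

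Section 4 contains the main results. Graphical families of small treewidth tolerate constant misspecification at polynomial cost, whatever the strength of the interactions. Every family of large treewidth is unconditionally hard. We then allow unbounded residuals and, for trees, an unknown graph. Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Exact LSVI under misspecification

Let $\mathcal X$ carry a finite reference measure, let $s:\mathcal X\to\mathbb R^m$ be the statistic, and let $\mathcal S=\{\eta^\top s:\eta\in\mathbb R^m\}$. For a bounded function $g$, write $q_g$ for the probability density proportional to $e^g$. Thus $\mathcal Q=\{q_g:g\in\mathcal S\}$ and $\pi=q_f$.

**Assumption 2.1 (Family).** We have $m\ge2$, the first component of $s$ is $1$, its components are linearly independent, and $s(\mathcal X)$ is compact.

**Assumption 2.2 (Misspecification).** There is $g^\star\in\mathcal S$ with $\sup|f-g^\star|\le\varepsilon$, where $\varepsilon>0$ is known.

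By Hoeffding's lemma, $\mathrm{KL}(q_{g^\star}\mid\pi)\le\varepsilon^2/2$, so a good approximation exists.

Exact LSVI moves $g$ towards the $L^2(q_g)$ projection of $f$ onto $\mathcal S$. Once the intercept is adjusted, every critical point of (1) is a fixed point of this iteration [1, Propositions 2.2 and 2.3].

**Proposition 2.3 (Bad fixed points).** Let $d\ge3$ be odd, $\varepsilon\le1$ and $\varepsilon^2d\ge C\log d$. There are a tree on $d$ binary variables and a target with the following property. For the family of positive Markov distributions on that tree, Assumption 2.2 holds and (1) has a local minimum of value at least $c\varepsilon^2d$.

We therefore allow arbitrary randomised, adaptive algorithms, with unlimited computation. Let $N(\varepsilon)$ be the smallest evaluation budget with which such an algorithm returns $q\in\mathcal Q$ satisfying $\mathrm{KL}(q\mid\pi)\le1/8$, with probability at least $9/10$, for every target obeying Assumption 2.2.

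**Remark 2.4.** It is not enough to assume that the minimum of (1) is small. Let $f$ be constant on the hypercube except for a very large value at one unknown point. Then $\pi$ is close to a product distribution, but finding that point takes order $2^d$ evaluations.

## 3 A generic algorithm and its analysis

A fit can look accurate on its own draws and still miss most of the target. We look for sampling distributions that rule this out.

**Definition 3.1.** A probability $\mu$ is a *$(t,\kappa)$-design* for $q$ if, for all $h\in\mathcal S$,

$$\mu(|h|>t)\le1/\kappa\quad\Longrightarrow\quad\mathbb E_q e^{|h|}\le2e^t .$$

The *exploration number* $\kappa(t)$ is the infimum of the $\kappa\ge1$ for which every $q\in\mathcal Q$ has a $(t,\kappa)$-design.

### 3.1 LSVI with memory

The algorithm stores weighted points $(x_i,u_i)$, with Gram matrix $F=\sum_iu_is(x_i)s(x_i)^\top$. It starts from $n_0$ *anchors* of weight $1$, whose Gram matrix is $F_0$.

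> **Algorithm 1: LSVI with memory (any family $\mathcal Q$)**
>
> 1. Fit $g\in\mathcal S$ to $f$ by weighted least squares on the stored points.
> 2. Draw $n$ points from a design for $q_g$ and evaluate $f$ at them.
> 3. If all of them satisfy $|f-g|\le2\varepsilon$, return $q_g$.
> 4. Otherwise, store one offending point $x$ with weight $1/\{s(x)^\top F^{-1}s(x)\}$ and go to step 1.

**Lemma 3.2.** Suppose that all anchors and stored points satisfy $|f-g^\star|\le\varepsilon$ and $s^\top F_0^{-1}s\le B$. Then step 4 is executed at most $m\log_2(1+n_0B)$ times.

We take as anchors $m$ points maximising $|\det(s(x_1),\dots,s(x_m))|$. Cramer's rule gives $B\le m$, so there are at most $k=1+m\log_2(1+m^2)$ regressions.

**Theorem 3.3 (Global convergence).** Let Assumptions 2.1 and 2.2 hold, and let $p\ge1$ and $\delta\in(0,1)$. Run Algorithm 1 with $(3p\varepsilon,\kappa)$-designs and $n=\lceil\kappa\log(k/\delta)\rceil$. It uses at most $m+kn$ evaluations, and with probability at least $1-\delta$ its output satisfies

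$$\mathrm{KL}(q\mid\pi)\le 2p^{-2}e^{4p\varepsilon}.$$

For $\varepsilon\le1/2$ and $p=1/(2\varepsilon)$, this is at most $60\varepsilon^2$.

**Theorem 3.4 (Cost of a given family).** Under Assumption 2.1, for $0<\varepsilon\le1/50$,

$$\frac{\kappa(\varepsilon)}{14}-1\;\le\; N(\varepsilon)\;\le\; Cm(\log m)^2\,\kappa(15\varepsilon).$$

The lower bound also holds for algorithms whose output lies outside $\mathcal Q$.

**Remark 3.5.** Selective weighted least squares updates go back to set-membership identification [9]. Characterising query complexity by the cost of checking a hypothesis follows a pattern from exact learning [10].

### 3.2 The worst family

Let $N_m(\varepsilon)$ be the supremum of $N(\varepsilon)$ over families with at most $m$ statistics.

**Theorem 3.6.** For $0<\varepsilon\le1/50$,

$$c(\varepsilon^2m)^{1/3}-C\;\le\;\log\{1+N_m(\varepsilon)\}\;\le\; C\log m+C(\varepsilon^2m\log m)^{1/3}.$$

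For a sequence $\varepsilon_m\in(0,1/50]$, the cost $N_m(\varepsilon_m)$ is polynomial in $m$ if and only if $\varepsilon_m=O(\log m/\sqrt m)$.

The lower bound uses nearly orthogonal vectors, as in [5, 6], and DeVore's construction [12]. The upper bound uses Barvinok's idea of passing to tensor powers [11].

## 4 Graphical families

Let $G$ be a graph on $d\ge2$ vertices and let $\mathcal X=\{-1,1\}^d$. The space $\mathcal S_G$ is spanned by $1$, the $x_i$, and the $x_ix_j$ for edges $ij$. We write $\mathcal Q_G$ for the corresponding family. The empty graph gives the Bernoulli products used for variable selection in [1].

A tree decomposition of $G$ is a tree whose nodes $v$ carry sets of vertices $B_v$, called bags. Every vertex and every edge lies in some bag, and the bags containing a given vertex form a subtree. The treewidth $w$ is the smallest possible value of $\max_v|B_v|-1$. We have $m\le1+(w+1)d$.

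Fix a decomposition of width $w$ with at most $2d$ nodes, each of degree at most three. It can be obtained by duplicating the high-degree nodes of a decomposition with at most $d$ nodes.

### 4.1 Clamped draws

A *clamp* is an event $\Gamma=\{x_{B_v}=b\}$, where $v$ is a node and $b$ is an assignment of its bag. There are at most $R=d\,2^{w+2}$ clamps, and the junction tree algorithm samples from $q(\cdot\mid\Gamma)$. The next lemma shows that these draws reveal every error that matters.

**Lemma 4.1.** Let $q\in\mathcal Q_G$, $h\in\mathcal S_G$ and $t>0$. If

$$q(|h|>t\mid\Gamma)\le \frac{e^{-8t}}{24d}\qquad\text{for every clamp }\Gamma,$$

then $\mathbb E_q[e^{|h|}\mid\Gamma]\le2e^t$ for every clamp $\Gamma$.

In particular, the uniform mixture of the laws $q(\cdot\mid\Gamma)$ is a $(t,\,96d^22^we^{8t})$-design for $q$.

**Theorem 4.2 (Treewidth governs the cost).** Let $0<\varepsilon\le1/50$.

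1. For every graph of treewidth $w$, $N(\varepsilon)\le C\,2^wd^2m(\log m)^2$. Within this budget, Algorithm 1 achieves $\mathrm{KL}(q\mid\pi)\le60\varepsilon^2$ with probability at least $9/10$.
2. For every $w\ge3$, some graph with treewidth at most $w$ and $O(w^6/\varepsilon^4)$ vertices has $N(\varepsilon)+1\ge c\,2^w\varepsilon^2/w^2$.
3. Every graph of treewidth $w\ge C$ has $N(\varepsilon)\ge\exp(cw^{1/120})$ whenever $\varepsilon\ge w^{-1/80}$.

Thus, for fixed $\varepsilon$ and any sequence of graphs, the cost is quasi-polynomial in $d$ if and only if the treewidth is polylogarithmic in $d$.

**Remark 4.3.** Clamping has been used to tighten variational bounds for known models [13]. Here it explores an unknown target. Part 3 uses grid minors, as does [8], but needs no complexity-theoretic hypothesis.

### 4.2 Tempering and unbounded residuals

The family need not fit the target at every point. Write $\pi_\lambda=q_{\lambda f}$ for the tempered targets.

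**Assumption 4.4 (Sub-Gaussian residuals).** For every $\lambda\in(0,1]$ there is $g_\lambda\in\mathcal S_G$ such that, for all $p\ge0$ and all clamps $\Gamma$,

$$\mathbb E_{\pi_\lambda}\big[\cosh\{p(\lambda f-g_\lambda)\}\mid\Gamma\big]\le e^{p^2\varepsilon^2/2}.$$

Assumption 2.2 implies this, with $g_\lambda=\lambda g^\star$. Let $M_f\ge\max(2,\|f\|_\infty)$ be known. The parameters $n$ and $t$ below are specified in the proof.

> **Algorithm 2: Tempered LSVI with clamps (graphical family)**
>
> Start from $\lambda=1/M_f$ and $g=0$. While $\lambda<1$:
>
> 1. Multiply $\lambda$ and $g$ by $\min(1+1/d,\,1/\lambda)$.
> 2. For each clamp $\Gamma$, draw $n$ points from $q_g(\cdot\mid\Gamma)$ and evaluate $f$ at them.
> 3. Take all these points as anchors. Repeat steps 1 and 4 of Algorithm 1 on them, with $(\lambda f,t)$ in place of $(f,\varepsilon)$, until $|\lambda f-g|\le2t$ at every anchor.
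>
> Finally, draw approximate samples of $\pi$ by rejection from $q_g$. Among the $g'\in\mathcal S_G$ with $|f-g'|\le2t$ at the last anchors, minimise the sample average of $\cosh\{2(f-g')\}$. Return $q_{g'}$.

**Theorem 4.5.** Let Assumption 4.4 hold and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 2 returns $q\in\mathcal Q_G$ with

$$\mathrm{KL}(q\mid\pi)\le4\varepsilon^2+\delta .$$

For every $\beta\in(0,1]$, its number of evaluations is at most

$$2^{(1+\beta)w}\,e^{C\varepsilon^2/\beta}\,\mathrm{poly}(d,\log M_f,1/\delta).$$

Given the decomposition, its running time is polynomial in this bound. At the same cost, one can sample from $\pi$ within total variation distance $\delta$, and estimate $\sum_xe^{f(x)}$ to relative error $\delta$ with probability at least $1-\delta$.

The weaker assumption lets us tolerate mistakes in the graph.

**Corollary 4.6 (Unknown tree).** Fix $\varepsilon_0>0$. Suppose that Assumption 2.2 holds, with $\varepsilon\le\varepsilon_0$, for the family of some unknown tree. In time $\mathrm{poly}(d,\log M_f,1/\delta)$, using only evaluations of $f$, one can find a tree-structured $q$ with

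$$\mathrm{KL}(q\mid\pi)\le C(\varepsilon_0)\,\varepsilon^2+\delta$$

with probability at least $1-\delta$. One can also sample from $\pi$ and estimate its normalising constant as in Theorem 4.5.

This is a counterpart of the Chow–Liu algorithm [16] that needs no samples from the target. Tempering with fitted proposals on binary spaces appears in [15]. Tracking rare configurations throughout an annealing schedule is an idea from [14].

## 5 Limitations

Our guarantees are stated in terms of $\varepsilon$, and we do not claim to find the exact minimiser of (1). Whether a given posterior satisfies Assumption 4.4 is a separate modelling question. Assumption 2.1 covers truncated Gaussians on a box but not Gaussians on $\mathbb R^d$.

For a general family, designs may be expensive to compute. We have not optimised the polynomial factors, and we report no numerical experiments. The logarithmic gap in Theorem 3.6 remains, as does the case of an unknown graph of treewidth two or more.

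## References

1. Y. Le Fay, N. Chopin, S. Barthelmé. Least squares variational inference. *NeurIPS*, 2025.
2. T. Salimans, D. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*, 2013.
3. K. Wu, J. Gardner. Understanding stochastic natural gradient variational inference. *ICML*, 2024.
4. T. Guilmeau, H. Hendrikx, F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.
5. S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
6. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
7. F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. *FOCS*, 2015.
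8. V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.
9. E. Fogel, Y. F. Huang. On the value of information in system identification: bounded noise case. *Automatica*, 1982.
10. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
11. A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
12. R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
13. A. Weller, T. Jebara. Clamping variables and approximate inference. *NeurIPS*, 2014.
14. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
15. C. Schäfer, N. Chopin. Sequential Monte Carlo on large binary sampling spaces. *Statistics and Computing*, 2013.
16. C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.
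17. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
18. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
19. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
20. N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B*, 1994.
21. J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory B*, 2021.
22. W. McColl. Planar crossovers. *IEEE Trans. Computers*, 1981.

## A Notations and cited results

The letters $c,C$ denote positive universal constants. We write $\mathrm{kl}$ for the divergence between two Bernoulli laws and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. If a Gram matrix is singular, we work in the span of the anchors' statistics. We use the following results.

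**Optimal designs [17].** For a space of continuous functions on a compact set, of dimension at most $D$, there is a finitely supported probability $\nu$ such that $\sup P^2\le D\,\mathbb E_\nu P^2$ for every $P$ in the space.

**VC bounds [18, 19].** Consider a class of sets of VC dimension $v\ge1$, and let $\rho,\alpha\in(0,1/2)$ and $a=v\log(1/\rho)+\log(1/\alpha)$. Each of the following holds with probability at least $1-\alpha$.

- A sample of size $Ca/\rho$ meets every set of probability greater than $\rho$.
- A sample of size $Ca/\rho^2$ estimates all probabilities within $\rho$.

Unions of two half-spaces of $\mathbb R^{m+1}$ have VC dimension $O(m)$.

**Planar minors [20, 21].** A graph of treewidth $w$ contains as a minor every planar graph with at most $cw^{1/10}$ vertices. Indeed, a planar graph on $k$ vertices is a minor of a grid of side $O(k)$, and treewidth $k^9\,\mathrm{polylog}\,k$ forces such a grid minor.

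## B Proofs

### B.1 Bad fixed points

*Proof of Proposition 2.3.* Write $d=2n+1$. The tree has a root $z\in\{0,1\}$ with children $u_1,\dots,u_n\in\{0,1\}$. Each $u_i$ has one child $y_i\in\{-1,1\}$. Put $\Lambda=n\varepsilon^2/60000$. The hypothesis ensures $\Lambda\ge\log n\ge10$.

Define $q^\star$ as follows. The log-odds of $z=1$ are $\Lambda$. The $u_i$ are independent $\mathrm{Bernoulli}(1/n)$ given $z=0$, and independent $\mathrm{Bernoulli}(1/2)$ given $z=1$. The $y_i$ are independent uniform signs.

Let $f=\log q^\star+\xi$. Here $\xi=\varepsilon y_i$ if $z=0$ and $u_i$ is the only non-zero child, and $\xi=0$ otherwise.

The family is parametrised by the open box of

$$a=q(z=1),\qquad p_{iz}=q(u_i=1\mid z),\qquad \theta_{iu}=\mathbb E_q[y_i\mid u_i=u].$$

Up to a constant, (1) equals

$$\Phi=-H(a)-a\Lambda+(1-a)K_0+aK_1 ,$$

where $H$ is the binary entropy and $K_z=\mathrm{KL}\big(q(\cdot|z)\mid q^\star(\cdot|z)\big)-\mathbb E_q[\xi\mid z]$. This function extends continuously to the closed box.

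For $\vartheta\in[0,1]$, the variational formula for entropy gives $\mathrm{kl}(p,1/n)\ge p\vartheta-2\vartheta/n$. Together with Pinsker's inequality, this yields

$$K_0\ge\sum_i\big\{\mathrm{kl}(p_{i0},1/n)-\varepsilon p_{i0}|\theta_{i1}|\big\}\ge-\frac{2\varepsilon}n\sum_i|\theta_{i1}|,$$

$$K_1\ge\sum_i\big\{2(p_{i1}-1/2)^2+p_{i1}\theta_{i1}^2/2\big\}\ge\frac15\sum_i\theta_{i1}^2 .$$

Hence $(1-a)K_0+aK_1\ge-5\varepsilon^2/(an)$. On the slice $a=a_0:=360/n$,

$$\Phi\ge-a_0(\Lambda+\log n)-\varepsilon^2/72>-\varepsilon^2/36 .$$

Now take $a=0$, $p_{i0}=1/n$, $\theta_{i0}=0$ and $\theta_{i1}=\theta=\varepsilon/6$. Then

$$\Phi\le\theta^2-\varepsilon\theta(1-1/n)^{n-1}\le-\varepsilon^2/36 .$$

So the minimum of $\Phi$ over $\{a\le a_0\}$ is attained with $a<a_0$. Entropy has infinite slope at the boundary. Applying this first to $a$, then to the $p_{iz}$, then to the $\theta_{iu}$, shows that the minimiser is interior. It is therefore a local minimum of (1).

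Finally, $\pi(z=0)\le e^{1-\Lambda}$. By data processing, the KL error at this point is at least $(\Lambda-1)/2-\log2\ge\Lambda/4$. ∎

### B.2 The generic algorithm

*Proof of Lemma 3.2.* Let $\mathrm{RSS}(g)=\sum_iu_i\{f(x_i)-g(x_i)\}^2$ and $\Psi=\mathrm{RSS}(g^\star)-\min\mathrm{RSS}\ge0$. Initially $\Psi\le n_0\varepsilon^2$.

Store a point with residual $r$ and weight $u=1/(s^\top F^{-1}s)$. The minimal RSS increases by

$$\frac{ur^2}{1+u\,s^\top F^{-1}s}=\frac{ur^2}2>2u\varepsilon^2,$$

while $\mathrm{RSS}(g^\star)$ increases by at most $u\varepsilon^2$. Thus $\Psi$ decreases by at least $u\varepsilon^2$, and the added weights sum to at most $n_0$.

Each update doubles $\det F$, and $F\preceq(1+n_0B)F_0$ throughout. After $j$ updates we therefore have $2^j\le(1+n_0B)^m$. ∎

*Proof of Theorem 3.3.* If the current design satisfies $\mu(|f-g|>2\varepsilon)>1/\kappa$, the algorithm stops in that round with probability at most $e^{-n/\kappa}\le\delta/k$. So, with probability at least $1-\delta$, the final fit satisfies $\mu(|g^\star-g|>3\varepsilon)\le1/\kappa$.

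Apply Definition 3.1 to $h=p(g^\star-g)$. With $r=f-g$, this gives $\mathbb E_qe^{p|r|}\le2e^{4p\varepsilon}$. Comparing power series,

$$\mathrm{KL}(q\mid\pi)=\log\mathbb E_qe^r-\mathbb E_qr\le\mathbb E_q[e^r-1-r]\le p^{-2}\,\mathbb E_qe^{p|r|}.\qquad∎$$

*Proof of Theorem 3.4.* For the upper bound, take $p=5$ and $\delta=1/10$ in Theorem 3.3, and note that $2e^{2/5}/25<1/8$.

For the lower bound, let $1\le\kappa<\kappa(\varepsilon)$ and choose $q_g$ with no $(\varepsilon,\kappa)$-design. Consider a successful algorithm making $N$ evaluations. Append one draw from its output to its list of evaluation points. Let $\mu$ be the average law of these $N+1$ points when the log-target is $g$.

Since $\mu$ is not a design, there is $h\in\mathcal S$ such that $E=\{|h|>\varepsilon\}$ satisfies $\mu(E)\le1/\kappa$ and $\mathbb E_{q_g}[e^{|h|};E]>1$. Replacing $h$ by $-h$ if necessary, $\mathbb E_{q_g}[e^h;E]>1/2$. The log-target

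$$f=g+h\mathbf 1_E$$

is within $\varepsilon$ of $g+h\in\mathcal S$, and $q_f(E)>1/3$.

The runs on $g$ and on $f$ coincide until a point falls in $E$. In either run, that happens with probability at most $(N+1)/\kappa$. On the other hand, by Pinsker's inequality, a successful output for $f$ gives $E$ mass at least $1/3-1/4$. Hence

$$\frac{N+1}\kappa\ge\frac9{10}\cdot\frac1{12}>\frac1{14}.\qquad∎$$

### B.3 The worst family

*Proof of Theorem 3.6.* **Upper bound.** Put $t=15\varepsilon$, and let $1\le j\le m$ and $D=\binom{m+j-1}j$. Let $\nu$ be an optimal design for the homogeneous polynomials of degree $j$ in $s$. For $h\in\mathcal S$,

$$\|h\|_\infty^{2j}\le D\,\mathbb E_\nu h^{2j}\le D\big\{t^{2j}+\|h\|_\infty^{2j}\,\nu(|h|>t)\big\}.$$

If $\nu(|h|>t)\le1/(2D)$, then $\|h\|_\infty\le t(2D)^{1/(2j)}\le M:=4t\sqrt{m/j}$. If also $q(|h|>t)\le e^{-M}$, then $\mathbb E_qe^{|h|}\le e^t+1$.

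The design $(\nu+q)/2$ therefore gives $\kappa(t)\le2\max(2m^j,e^M)$. Take $j=\lceil(t^2m/\log^2m)^{1/3}\rceil$ and apply Theorem 3.4.

**Lower bound.** Let $\mathcal X$ consist of $K$ unit vectors of $\mathbb R^{m-1}$ whose pairwise inner products are at most $\rho$ in absolute value. Take $s(x)=(1,x)$, discarding redundant components, and let $q$ be uniform. Suppose that

$$\rho\log(6K)\le\varepsilon. \tag{2}$$

For $u\in\mathcal X$, the function $h_u(x)=\log(6K)\,u^\top x$ exceeds $\varepsilon$ in absolute value only at $u$. Also $\mathbb E_qe^{|h_u|}\ge6>2e^\varepsilon$. Any $\mu$ gives some $u$ mass at most $1/K$, so $\kappa(\varepsilon)\ge K$.

By Hoeffding's inequality, random sign vectors achieve $\rho^2=4\log K/(m-1)$. Then (2) holds whenever $\log(6K)\le\{\varepsilon^2(m-1)/4\}^{1/3}$. Theorem 3.4 gives the displayed lower bound.

**Threshold.** The upper bound is polynomial if $\varepsilon_m=O(\log m/\sqrt m)$. Conversely, fix $j$ and, for large $m$, choose a prime $p$ between $\sqrt{m-1}/2$ and $\sqrt{m-1}$. Use the normalised indicator vectors of the graphs of polynomials of degree at most $j$ over $\mathbb F_p$. They have $K=p^{j+1}$ and $\rho\le j/p$.

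If $\varepsilon_m\sqrt m/\log m$ is unbounded, then for each $j$ condition (2) holds for infinitely many $m$. No polynomial bound is then possible. ∎

### B.4 The clamping lemma

*Proof of Lemma 4.1.* Put $\tau=e^{-8t}/(24d)$. Fix a clamp $\Gamma$ and root the decomposition at its node $o$. Each node has at most three children.

Write $h=\sum_vh_v(x_{B_v})$. Let $U_v$ be the union of the bags in the subtree of $v$, and let $H_v$ be the sum of the $h_u$ over that subtree. Let $S_v$ be the intersection of $B_v$ with the parent bag, with $S_o=\emptyset$.

**Centring.** Under $q$, given $x_{S_v}$, the remainder $h-H_v$ is independent of $x_{U_v}$. Let $a_v(x_{S_v})$ be a conditional median of this remainder. Set

$$D_v=H_v+a_v(x_{S_v}),\qquad\text{so that }D_o=h.$$

Call $v$ *bad* if $|D_v|>t$. Given any $x_{U_v}$ for which $v$ is bad, we have $|h|>t$ with probability at least $1/2$. Hence

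$$q(v\text{ is bad}\mid x_{B_v})\le2\tau. \tag{3}$$

By the Markov property, each child of $v$ is also bad with probability at most $2\tau$ given $x_{B_v}$.

**Bounded increments.** The difference $D_v-\sum_{u\text{ child of }v}D_u$ depends only on $x_{B_v}$. For each value of $x_{B_v}$, with conditional probability at least $1-8\tau>0$, neither $v$ nor any of its children is bad. So this difference is at most $4t$ in absolute value everywhere.

Let $E_v$ be the event that $v$ is bad and none of its children is. It depends only on $x_{U_v}$, and $|D_v|\le7t$ on $E_v$.

**Tilting.** The distributions $q^\pm\propto qe^{\pm h}$ belong to $\mathcal Q_G$. Under $q^\pm$, the law of $x_{U_v}$ given $x_{B_v}$ is its law under $q$ reweighted by $e^{\pm D_v}$. By (3), the normalising constant of this reweighting is at least $(1-2\tau)e^{-t}$. Therefore

$$q^\pm(E_v\mid x_{B_v})\le\frac{2\tau e^{7t}}{(1-2\tau)e^{-t}}\le\frac1{6d}.$$

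The Markov property of $q^\pm$ gives $q^\pm(E_v\mid\Gamma)\le1/(6d)$.

If $|h|>t$, then the root is bad, so some $E_v$ occurs. There are at most $2d$ nodes, so $q^\pm(|h|>t\mid\Gamma)\le1/3$. Equivalently,

$$\mathbb E_q[e^{\pm h};|h|>t\mid\Gamma]\le\tfrac12\,\mathbb E_q[e^{\pm h};|h|\le t\mid\Gamma]\le e^t/2 .$$

Adding these two bounds to $\mathbb E_q[e^{|h|};|h|\le t\mid\Gamma]\le e^t$ completes the proof. ∎

### B.5 Treewidth bounds

*Proof of Theorem 4.2.* Part 1 follows from Lemma 4.1 and Theorem 3.3 with $p=1/(2\varepsilon)$. For the other parts we code the variables in $\{0,1\}$, which does not change $\mathcal S_G$.

**A code.** Fix an integer $L\ge1$, and put $\theta=\varepsilon/(L+3)$ and $n=\lceil8(L+1)/\theta^4\rceil$. Given $a_1,\dots,a_n\in\{0,1\}^L$, define for $z\in\{0,1\}^L$

$$\sigma_j(z)=a_j^\top z\bmod2,\qquad u_z=n^{-1/2}\big((-1)^{\sigma_j(z)}\big)_{j\le n}.$$

We can choose the $a_j$ so that $|u_z^\top u_{z'}|\le\theta^2/2$ for all $z\ne z'$. Indeed, the inner product depends only on $z\oplus z'$, and a uniformly random choice fails with probability at most $2^{L+1}e^{-n\theta^4/8}<1$.

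Say that $G$ *encodes* this code if some non-negative $P\in\mathcal S_G$ has exactly $2^L$ zeros $x^{(z)}$, and there are vertices $o_1,\dots,o_n$ with $x^{(z)}_{o_j}=\sigma_j(z)$. We claim that then

$$\kappa(\varepsilon)\ge2^{L-1}\theta^2. \tag{4}$$

Let $q\propto e^{-bP}$, with $b$ so large that each zero has mass at least $2^{-L-1}$. Define

$$y(x)=n^{-1/2}(1-2x_{o_j})_{j\le n},\qquad h_z(x)=(L+3)\,u_z^\top y(x).$$

Then $h_z\in\mathcal S_G$ and $\mathbb E_qe^{|h_z|}\ge2^{-L-1}e^{L+3}>2e^\varepsilon$.

Fix $x$ and suppose that $|h_z(x)|>\varepsilon$ for $l$ values of $z$. Summing the corresponding vectors with suitable signs gives

$$l^2\theta^2\le\Big\|\sum\pm u_z\Big\|^2\le l+l^2\theta^2/2,$$

so $l\le2/\theta^2$. For every $\mu$, some $z$ therefore has $\mu(|h_z|>\varepsilon)\le2^{1-L}/\theta^2$. This proves (4).

**Part 2.** Take $L=w-2$. Introduce bits $b_{ji}$ and $k_{ji}$ for $j\le n$ and $i\le L$, and set $b_{j0}=0$. Let

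$$P=\sum_{j,i}\big(b_{j,i-1}+a_{ji}z_i-b_{ji}-2k_{ji}\big)^2 .$$

For each $z$ there is exactly one zero, and it has $b_{jL}=\sigma_j(z)$. The bags $\{z_1,\dots,z_L,b_{j,i-1},b_{ji},k_{ji}\}$, in lexicographic order, form a decomposition of width at most $w$. There are $L+2nL=O(w^6/\varepsilon^4)$ variables. Now apply (4) and Theorem 3.4.

**Part 3.** We first build a planar encoder, using the classical crossover construction [22]. Maintain a list of vertices, initially $(z_1,\dots,z_L)$, and allow two operations.

- Insert a copy $x'$ next to $x$, adding the penalty $(x-x')^2$.
- Replace two consecutive entries $x,y$ by a new vertex $v=\mathrm{NAND}(x,y)$, adding the penalty $xy+(3-2x-2y)(1-v)$.

Each penalty is non-negative and vanishes exactly when the new bit is correct. Each operation keeps the graph planar, with the list in order on the outer face.

Two consecutive entries can be replaced by their XOR in $O(1)$ operations. With $v=\mathrm{NAND}(x,y)$, use

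$$(x,y)\to(x,x,y,y)\to(x,v,v,y)\to(\mathrm{NAND}(x,v),\mathrm{NAND}(v,y))\to x\oplus y.$$

They can also be swapped, through $(x,y)\to(x,x\oplus y,x\oplus y,y)\to(y,x)$.

To compute $\sigma_j$, create the bit $z_1\oplus z_1=0$ at the left of the list. Move it past the inputs by swaps, adding a copy of $z_i$ whenever $a_{ji}=1$. This gives a planar encoder with $O(nL)=O(L^6/\varepsilon^4)$ vertices.

Any graph containing an encoder as a minor is itself an encoder. To see this, put each quadratic term on an edge joining the relevant branch sets, and each linear term on a vertex of its branch set. Then add large penalties that force each branch set to be constant and each unused vertex to be zero.

By the planar minor theorem, $G$ is an encoder whenever $L^6\le c\,\varepsilon^4w^{1/10}$. For $\varepsilon\ge w^{-1/80}$, we may take $L=\lfloor cw^{1/120}\rfloor$. The claim follows from (4) and Theorem 3.4. ∎

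### B.6 The tempered algorithm

*Proof of Theorem 4.5.* We use a change-of-measure bound. If $\nu'\propto\nu e^{-r}$ and $\mathbb E_\nu e^{2|r|}\le a$, then the Cauchy–Schwarz inequality gives, for every event $E$,

$$\nu'(E)\le a\sqrt{\nu(E)},\qquad\nu(E)\le\sqrt{a\,\nu'(E)}. \tag{5}$$

**Parameters.** There are at most $K=\lceil2d\log M_f\rceil$ tempering steps. Put $\ell=\log(KR/\delta)$ and

$$t=1+C_1(\varepsilon\sqrt\ell+\varepsilon^2),\qquad A=2e^{41\varepsilon^2},\qquad W=30Ae^{12t},$$

$$\tau=\frac{e^{-192t}}{24d},\qquad\rho=\frac{(\tau/A)^4}{2W},\qquad n=\big\lceil C\rho^{-1}\{m\log(1/\rho)+\ell\}\big\rceil .$$

We have $\log(12KRnW/\delta)\le C(\ell+\varepsilon^2+t)$, with $C$ independent of $C_1$. Also $t^2/\varepsilon^2\ge\max\{C_1t,\,C_1^2(\ell+\varepsilon^2)\}$. A large universal $C_1$ therefore ensures

$$3KRnWe^{-t^2/(4\varepsilon^2)}\le\delta/4. \tag{6}$$

We show by induction that, after each step,

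$$\mathbb E_{\pi_\lambda}\big[e^{4|\lambda f-g|}\mid\Gamma\big]\le W\quad\text{for every clamp }\Gamma. \tag{7}$$

This holds initially, since $|\lambda f|\le1$ and $e^4\le W$.

**Rescaling.** Suppose that $\lambda$ is multiplied by $1+\theta$, with $\theta\le1/d$. Any probability $\nu_0$ on at most $2^d$ points satisfies $\sum\nu_0^{1+\theta}\ge2^{-d\theta}\ge1/2$. So each new clamped target $\nu=\pi_\lambda(\cdot\mid\Gamma)$ is at most twice the old one. By (7), the rescaled fit satisfies

$$\mathbb E_\nu e^{2|\lambda f-g|}\le2W .$$

**Feasibility.** Let $r^\star=\lambda f-g_\lambda$. Assumption 4.4 gives

$$\mathbb E_\nu e^{9|r^\star|}\le A,\qquad\nu(|r^\star|>t)\le2e^{-t^2/(2\varepsilon^2)}.$$

By (5) and (6), all draws of this step satisfy $|r^\star|\le t$, except with probability $\delta/(4K)$. Lemma 3.2, with $B=1$, then shows that step 3 ends after at most $m\log_2(1+Rn)$ updates.

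**Restoring (7).** By the VC bound, except with probability $\delta/(4K)$, every $h\in\mathcal S_G$ with $|h|\le3t$ on the draws satisfies $q_g(|h|>3t\mid\Gamma)\le\rho$ for all $\Gamma$. Here $g$ is the fit used to make the draws.

Let $g'\in\mathcal S_G$ be any function with $|\lambda f-g'|\le2t$ on the draws, and put $h=g'-g_\lambda$. Two applications of (5) give

$$q_{g_\lambda}(|h|>3t\mid\Gamma)\le A(2W\rho)^{1/4}=\tau .$$

Lemma 4.1, applied to $8h$ at level $24t$, yields $\mathbb E_{q_{g_\lambda}}[e^{8|h|}\mid\Gamma]\le2e^{24t}$. By Cauchy–Schwarz,

$$\mathbb E_\nu e^{4|\lambda f-g'|}\le\Big(\mathbb E_\nu e^{9|r^\star|}\;\mathbb E_\nu e^{-r^\star}\;\mathbb E_{q_{g_\lambda}}[e^{8|h|}\mid\Gamma]\Big)^{1/2}\le\sqrt2\,Ae^{12t}\le W .$$

Thus (7) holds for every such $g'$. All steps succeed with probability at least $1-\delta/2$, and we now work on that event.

**Sampling and integration.** At $\lambda=1$, the residual $r=f-g$ satisfies $\mathbb E_\pi e^{4|r|}\le W$. The importance weight $e^r$ has relative second moment $\mathbb E_\pi e^r\,\mathbb E_\pi e^{-r}\le W$ under $q_g$. Since $\sum_xe^{g(x)}$ is computable, $O(W/\delta^3)$ draws estimate the normalising constant as required.

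For sampling, accept a draw from $q_g$ with probability $\min(1,e^r/b)$, where $b^4\ge2W$. The accepted law is proportional to $\pi\min(1,be^{-r})$. Its total variation distance from $\pi$ is at most $\pi(e^r>b)\le W/b^4$. The acceptance probability is at least $1/(2bW)$. So any accuracy is reached at a cost polynomial in $W$ and the inverse accuracy.

**Final fit.** Let $\mathcal P$ be the feasible set of the final minimisation, and let $\mathcal L(g')=\mathbb E_\pi\cosh\{2(f-g')\}$. The set $\mathcal P$ contains $g_1$, and $\mathcal L(g_1)\le e^{2\varepsilon^2}$.

By (7), the loss has second moment at most $W$ throughout $\mathcal P$. Truncating it at a level $b'$ thus changes its mean by at most $W/b'$. Its superlevel sets are unions of two half-spaces in $(s(x),f(x))$. Integrating the VC bound over levels in $[0,b']$ controls the truncated empirical loss uniformly on $\mathcal P$. Chebyshev's inequality controls the empirical loss at $g_1$.

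Take $b'=O(W/\delta)$ and $\mathrm{poly}(W,m,1/\delta)$ sufficiently accurate samples, and minimise to accuracy $\delta/8$. Except with probability $\delta/2$, the result satisfies $\mathcal L(g')\le e^{2\varepsilon^2}+\delta/2$. With $r'=f-g'$, Jensen's inequality gives

$$\mathrm{KL}(q_{g'}\mid\pi)\le\log\frac{\mathbb E_\pi e^{-2r'}}{(\mathbb E_\pi e^{-r'})^2}\le\log\big(\mathbb E_\pi e^{-2r'}\,\mathbb E_\pi e^{2r'}\big)\le2\log\mathcal L(g')\le4\varepsilon^2+\delta .$$

**Cost.** The number of evaluations is $KRn+\mathrm{poly}(W,m,1/\delta)$, which is at most $2^we^{Ct}\,\mathrm{poly}(d,\log M_f,1/\delta)$. The stated bound follows from $Ct\le\beta\ell+C'\varepsilon^2/\beta+C'$.

The computations are regressions, junction tree passes and one convex programme. In that programme, the logarithm of the objective is convex and Lipschitz in $\eta$. The set $\mathcal P$ contains a ball of radius $m^{-1/2}$ around $g_1$, and by (7) it has radius $\mathrm{poly}(d,M_f,\log W)$. The ellipsoid method therefore solves it in polynomially many arithmetic operations. On failure events, the algorithm is stopped when it exceeds its budget. ∎

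### B.7 Unknown trees

*Proof of Corollary 4.6.* Write $f=g^\star+\xi$ with $|\xi|\le\varepsilon$. Let $J=(J_{ij})_{i<j}$ be the couplings of $g^\star$, supported on a spanning tree $T^\star$.

**Choosing a tree.** For uniform $x$, consider

$$\frac14\sum_{a,b=\pm1}ab\,f(x\text{ with }x_i=a,\ x_j=b).$$

This variable is within $\varepsilon$ of $J_{ij}$, and its mean is $J_{ij}+\mathbb E[\xi\,x_ix_j]$. Averages of $O(d^2\log(d/\delta))$ copies estimate all these means within $\varepsilon/d$, with probability at least $1-\delta/2$. By Parseval's identity, the estimates then satisfy $\|\hat J-J\|_2\le2\varepsilon$.

Let $\hat T$ be a maximum spanning tree for the weights $\hat J_{ij}^2$. The norm of $\hat J$ off $\hat T$ is at most its norm off $T^\star$, hence at most $2\varepsilon$. The set $\mathcal M=T^\star\setminus\hat T$ of missed edges therefore satisfies

$$\sum_{ij\in\mathcal M}J_{ij}^2\le16\varepsilon^2. \tag{8}$$

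It remains to verify Assumption 4.4 for $\hat T$. Its clamps fix at most two variables.

**The comparison function.** Fix $\lambda$, let $\nu=q_{\lambda g^\star}$, and root $T^\star$. Write each edge as $(i,j)$ with $j$ the child. Set

$$\Delta=\lambda\sum_{(i,j)\in\mathcal M}J_{ij}\,x_i\big(x_j-\mathbb E_\nu[x_j\mid x_i]\big),\qquad g_\lambda=\lambda g^\star-\Delta .$$

Every function of a single spin is affine, so $g_\lambda\in\mathcal S_{\hat T}$. The residual is $\lambda f-g_\lambda=\Delta+\lambda\xi$.

Fix a clamp $\Gamma$. The law $\nu^\Gamma=\nu(\cdot\mid\Gamma)$ is still Markov on $T^\star$. Let $\Delta^\Gamma$ be defined like $\Delta$, with $\nu^\Gamma$ in place of $\nu$. Revealing the spins from the root downwards exhibits $\Delta^\Gamma$ as a sum of martingale differences. Hoeffding's lemma and (8) give

$$\mathbb E_{\nu^\Gamma}e^{p\Delta^\Gamma}\le e^{8p^2\varepsilon^2}\qquad(p\in\mathbb R).$$

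**The effect of the clamp.** Let $L_j(x_j)$ be the $\nu$-probability, given $x_j$, of the clamped values in the subtree of $j$. Then $\nu^\Gamma(x_j\mid x_i)\propto\nu(x_j\mid x_i)L_j(x_j)$. The two conditional means of $x_j$ therefore differ by at most

$$\min\Big\{2,\ \tfrac12\big|\log\{L_j(1)/L_j(-1)\}\big|\Big\}.$$

This vanishes unless $(i,j)$ lies on a path from the root to a clamped vertex. Cut the union of these paths at the clamped vertices and at their lowest common ancestor. This leaves at most three segments.

Suppose that $(i',j')$ is the next missed edge below a missed edge $(i,j)$ on the same segment. All clamped vertices in the subtree of $j$ then lie in the subtree of $j'$. Changing $x_{i'}$ changes $\nu(x_{j'}\mid x_{i'})$ by a factor of at most $e^{4|J_{i'j'}|}$. Hence $|\log\{L_j(1)/L_j(-1)\}|\le4|J_{i'j'}|$.

For the lowest missed edge of each segment, we use the bound $2$ instead. By (8),

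$$|\Delta-\Delta^\Gamma|\le3\cdot2\cdot4\varepsilon+2\sum_{ij\in\mathcal M}J_{ij}^2\le24\varepsilon+32\varepsilon^2 .$$

**Conclusion.** The residual is within $\gamma=25\varepsilon+32\varepsilon^2$ of $\Delta^\Gamma$. Since $\cosh(x+y)\le(\cosh2x+\cosh2y)/2$,

$$\mathbb E_{\nu^\Gamma}\cosh\{p(\lambda f-g_\lambda)\}\le e^{2p^2\gamma^2}.$$

We also have $\pi_\lambda(\cdot\mid\Gamma)\le e^{2\varepsilon}\nu^\Gamma$. Apply this to the non-negative function $\cosh-1$, and use $a(e^x-1)\le e^{ax}-1$ for $a\ge1$ and $x\ge0$. Assumption 4.4 follows for $\hat T$, with parameter $2e^\varepsilon\gamma\le C(\varepsilon_0)\,\varepsilon$. Theorem 4.5, with $w=1$ and accuracy $\delta/2$, completes the proof. ∎
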